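\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,a4wide,xcolor,framed}
\usepackage[colorlinks,citecolor=purple,linkcolor=blue]{hyperref}
\colorlet{shadecolor}{gray!25}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Ae}{\mathcal{A}}
\newcommand{\De}{\mathcal{D}}
\newcommand{\Te}{\mathcal{T}}
\newcommand{\Ue}{\mathcal{U}}
\newcommand{\TW}{\mathcal{TW}}
\newcommand{\Kb}{\boldsymbol{K}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\lb}{\boldsymbol{\lambda}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eqlaw}{\stackrel{\mathcal{L}}{=}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Ai}{Ai}
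\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Max-independence structures at two times]{Max-independence structures at two times for the largest $GU\!E$ eigenvalue and the Airy$_2$ process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barhoumi-Andr\'eani represented the $GU\!E$ Tracy-Widom distribution and the law of the largest $GU\!E$ eigenvalue by maxima of independent random variables. We prove that such representations hold jointly at any two times.

For the stationary Hermitian Dyson Brownian motion of size $N$, the largest eigenvalue at two times is distributed as the coordinatewise maximum of the first $N$ terms of one sequence of independent random vectors. For every $\delta>0$, the Airy$_2$ process at two times is distributed as $\max_{k\geq0}\{Z_k-k\delta(1,1)\}$ with i.i.d.\ vectors $Z_k$. This gives a two-time version of the Tracy-Widom formula, with a positive measure in place of the squared Hastings-McLeod function.

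For these two representations the number two is optimal: at three suitable times the first fails, and so does the second for small $\delta$. At four suitable times the Airy$_2$ process is not even max-infinitely divisible.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivations}

Let $q$ be the Hastings-McLeod solution of $q''=sq+2q^3$. The $GU\!E$ Tracy-Widom distribution is given by \cite{TW94}
\begin{align}\label{Eq:TW}
F_2(s):=\Pp(\TW_2\leq s)=\exp\Big(-\int_\Rr(x-s)_+\,q(x)^2dx\Big).
\end{align}
It is the one-time marginal of a stationary process. Let $\Mb_N(t)$ be the stationary Ornstein-Uhlenbeck process on $N\times N$ Hermitian matrices with invariant density proportional to $e^{-\tr(M^2)/2}$ and time correlation $e^{-|t-t'|}$. Its spectrum is Dyson's Brownian motion, and we write $\lb_{1,N}(t)$ for its largest eigenvalue. Then
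\begin{align}\label{Eq:Edge}
N^{1/6}\big(\lb_{1,N}(N^{-1/3}t)-2\sqrt N\big)\xrightarrow[N\to\infty]{}\Ae(t)
\end{align}
in law for the topology of locally uniform convergence, where $\Ae$ is the Airy$_2$ process of Pr\"ahofer and Spohn \cite{PS}, and $\Ae(t)\eqlaw\TW_2$. See \cite{TW04} for the scaling. The functional convergence is proved in \cite{CH} for Brownian bridges, which differ from $\Mb_N$ by a deterministic change of time and scale.

Barhoumi-Andr\'eani \cite[thm.~1.2]{BA} proved that $\TW_2$ is distributed as the maximum of a sequence of independent random variables, which he described with the Airy kernel. He called such an identity a \emph{max-independence structure}. It concerns one value of $\Ae$, which suggests:

\begin{question}
Is there a max-independence structure that also reproduces the dependence between the values of $\Ae$ at different times?
\end{question}

For two times there is one, and its variables are deterministic shifts of an i.i.d.\ sequence. Throughout, maxima of vectors are coordinatewise and $\un:=(1,\dots,1)$.

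\begin{shaded}
\begin{theorem}[The Airy$_2$ process at two times]\label{Thm:Airy}
Let $t_1\neq t_2$ and $\delta>0$. There exist i.i.d.\ random vectors $(Z_k)_{k\geq0}$ in $\Rr^2$ such that
\begin{align}\label{EqMax:Airy}
\boxed{\big(\Ae(t_1),\Ae(t_2)\big)\eqlaw\max_{k\geq0}\{Z_k-k\delta\un\}}
\end{align}
Moreover, there is a positive measure $\nu$ on $[-\infty,\infty)^2$, depending only on $|t_1-t_2|$, such that for all $a,b\in\Rr$
\begin{align}\label{Eq:TW2times}
\Pp\big(\Ae(t_1)\leq a,\ \Ae(t_2)\leq b\big)=\exp\Big(-\int\max\{x-a,\,y-b,\,0\}\,\nu(dx,dy)\Big).
\end{align}
Both marginals of $\nu$, restricted to $\Rr$, equal $q(x)^2dx$.
\end{theorem}
\end{shaded}

The first coordinate of \eqref{EqMax:Airy} gives the statement of \cite[thm.~1.2]{BA}, and \eqref{Eq:TW2times} becomes \eqref{Eq:TW} when $b\to+\infty$.

\subsection{Max-independence structures}

\subsubsection{Before rescaling}

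Theorem~\ref{Thm:Airy} is the limit of an exact identity, which extends \cite[thm.~1.4]{BA} from one time to two.

\begin{shaded}
\begin{theorem}[The largest $GU\!E$ eigenvalue at two times]\label{Thm:GUE}
Let $t_1\neq t_2$. There exist independent random vectors $(W_k)_{k\geq0}$, each with a smooth positive density on $\Rr^2$, such that for every $N\geq1$
\begin{align}\label{EqMax:GUE}
\boxed{\big(\lb_{1,N}(t_1),\lb_{1,N}(t_2)\big)\eqlaw\max_{0\leq k\leq N-1}W_k}
\end{align}
\end{theorem}
\end{shaded}

The density of $W_k$ is given in \eqref{Eq:Density}. Each coordinate of $W_k$ has the law of the variable of the same name in \cite{BA}.

\subsubsection{More than two times}

Neither identity extends to three times. Recall that a random vector is \emph{max-infinitely divisible} \cite{BR} if, for every $m$, it is distributed as a maximum of $m$ i.i.d.\ vectors.

\begin{shaded}
\begin{theorem}[Two is optimal]\label{Thm:Sharp}
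For every sufficiently large $L$, the following holds with $(t_1,t_2,t_3):=(-L,0,L)$.
\begin{enumerate}
\item If $\delta>0$ is small enough, $(\Ae(t_i))_{i\leq3}$ is not distributed as $\max_{k\geq0}\{Z_k-k\delta\un\}$ for any i.i.d.\ vectors $Z_k$.
\item If $N$ is large enough, there are no independent vectors $W_0,\dots,W_{N-1}$ such that $(\lb_{1,n}(N^{-1/3}t_i))_{i\leq3}\eqlaw\max_{k<n}W_k$ for all $n\leq N$.
\item If $t_4$ is large enough, $(\Ae(t_i))_{i\leq4}$ is not max-infinitely divisible.
\end{enumerate}
\end{theorem}
\end{shaded}

\subsubsection{Previous instances in the literature}

The strongest extension of \cite[thm.~1.2]{BA} known to us is due to Nikeghbali \cite{Ni}. For every $\beta>0$ he constructs independent variables whose $k$-th largest has the law of the $k$-th point of the Airy$_\beta$ point process, for each $k$ separately, and he does the same for finite $\beta$-ensembles. These identities concern one-dimensional laws at a single time. Ours go in a different direction: they are restricted to $\beta=2$ and to the largest point, but they describe joint laws.

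Passing to dimension two changes the nature of the problem. Every law on $\Rr$ is max-infinitely divisible, and the one-time case of \eqref{EqMax:Airy} only expresses the concavity of $\log F_2$, which is visible in \eqref{Eq:TW}; see \cite{BKM} for stronger log-concavity results. For a smooth positive distribution function $F$ on $\Rr^2$, max-infinite divisibility is the inequality $\partial_a\partial_b\log F\geq0$. In our models this is a routine consequence of total positivity. The identity \eqref{EqMax:Airy} for all $\delta$ requires in addition the third order inequality
\begin{align*}
(\partial_a+\partial_b)\,\partial_a\partial_b\log F\leq0,
\end{align*}
and this is the new point. Laws of this kind are the analogues for the maximum of self-decomposable laws \cite{Ge}. In dimension one, the form $\max_k\{Z_k-k\}$ appears for the symmetric Schur measure in \cite[\S~4]{BA}.

\subsubsection{Method}

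The one-time case of theorem~\ref{Thm:GUE} comes from differentiating the squared norm of a truncated orthogonal polynomial, which produces a square \cite{NM,BA}. At two times we use the biorthogonal polynomials of the two-matrix model \cite{Me,EM}. The mixed derivative of their norm is a \emph{difference} of two positive terms, and we compare these terms by a discrete maximum principle in the degree.

This principle has two inputs. The first is a set of identities of the Toda and Virasoro type, in the spirit of \cite{AvM}, which we derive directly. The second is a concavity inequality of the Griffiths-Hurst-Sherman type \cite{GHS}. A closely related inequality, $(\log P)'''\geq0$ for one-parameter families of probabilities attached to the Airy$_2$ process and the KPZ fixed point, is due to Quastel and Rodriguez \cite{QR}, who also pass through non-intersecting bridges. We prove the two-variable form that we need.

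\subsection{Organisation of the paper}

\begin{itemize}
\item In section~\ref{Sec:Airy} we deduce theorem~\ref{Thm:Airy} from theorem~\ref{Thm:GUE} and prove theorem~\ref{Thm:Sharp}.
\item Section~\ref{Sec:GUE}, which does not depend on section~\ref{Sec:Airy}, contains the proof of theorem~\ref{Thm:GUE}.
\item Annex~\ref{Annex} contains the concavity inequality.
\end{itemize}

\section{Max-independence structure in the Airy$_2$ process}\label{Sec:Airy}

\subsection{Prerequisites}

Fix distinct times $t_1,\dots,t_d$. For $s\in(-\infty,+\infty]^d$, set
\begin{align*}
F(s):=\Pp(\Ae(t_i)\leq s_i\text{ for all }i),\qquad
F^{(\delta)}(s):=\frac{F(s)}{F(s+\delta\un)},\qquad
\rho:=D\log F,
\end{align*}
where $D$ is the derivative in the direction $\un$, and the last two functions are defined on $\{F>0\}$. A coordinate $s_i=+\infty$ removes the time $t_i$. By definition,
\begin{align}\label{Eq:Delta0}
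F^{(\delta)}(s)=1-\delta\rho(s)+o(\delta),\qquad\delta\to0.
\end{align}
For $d=1$, $\rho$ is the function $r(s):=\int_s^\infty q^2$.

One has $F(s)=\det(I-\Kb)$ on $\bigoplus_iL^2(s_i,\infty)$, where $\Kb$ is the extended Airy kernel \cite{PS}. Its diagonal blocks are $\Kb_{ii}(x,y)=\int_0^\infty\Ai(x+z)\Ai(y+z)dz$. With $t_{ij}:=t_i-t_j$, the other blocks can be written, for both signs of $t_{ij}$, as
\begin{align}\label{Eq:Kij}
\Kb_{ij}(x,y)=\frac1{t_{ij}}\int_0^\infty e^{-z}\Ai(x+z/t_{ij})\Ai(y+z/t_{ij})\,dz.
\end{align}
In particular $F$ is smooth in its finite coordinates. An integration by parts gives $(\partial_x+\partial_y)\Kb_{ij}=-\Ai\otimes\Ai+t_{ij}\Kb_{ij}$. The last term is a commutator with $\Kb$, so it does not contribute to the derivative of the determinant. Hence
\begin{align}\label{Eq:Rho}
\rho(s)=\big\langle\mathbf{Ai},(I-\Kb)^{-1}\mathbf{Ai}\big\rangle,\qquad\mathbf{Ai}:=(\Ai,\dots,\Ai).
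\end{align}
For $d=1$, a second differentiation gives the classical identity \cite{TW94}
\begin{align}\label{Eq:rv}
r'=2\omega-r^2,\qquad\omega(s):=\big\langle\Ai',(I-\Kb_{11})^{-1}\Ai\big\rangle_{L^2(s,\infty)}.
\end{align}

\subsection{Proof of theorem~\ref{Thm:Airy}}

\begin{lemma}[Rescaling a max-independence structure]\label{Lemma:Rescale}
Suppose that, for infinitely many $N$, there are independent vectors $W_0,\dots,W_{N-1}$ (depending on $N$) such that $(\lb_{1,n}(N^{-1/3}t_i))_{i\leq d}\eqlaw\max_{k<n}W_k$ for all $n\leq N$. Then, for every $\delta>0$, $F^{(\delta)}$ is a pointwise limit on $\{F>0\}$ of distribution functions.
\end{lemma}

\begin{proof}
Let $n:=N-\lfloor\delta N^{1/3}\rfloor$ and $x_i:=2\sqrt N+N^{-1/6}s_i$. Then
\begin{align*}
x_i=2\sqrt n+n^{-1/6}(s_i+\delta+o(1)),\qquad N^{-1/3}t_i=n^{-1/3}(t_i+o(1)).
\end{align*}
By independence and \eqref{Eq:Edge}, along the given values of $N$,
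\begin{align*}
\Pp\Big(\max_{n\leq k<N}W_k\leq x\Big)=\frac{\Pp(\lb_{1,N}(N^{-1/3}t_i)\leq x_i\text{ for all }i)}{\Pp(\lb_{1,n}(N^{-1/3}t_i)\leq x_i\text{ for all }i)}\longrightarrow F^{(\delta)}(s).
\end{align*}
\end{proof}

\begin{proof}[Proof of theorem~\ref{Thm:Airy}]
Take $d=2$. At finite $N$, the logarithm of the two-time distribution function has a positive mixed derivative, by \eqref{Eq:I1} and lemma~\ref{Lemma:Pos} below. Hence $F(a,b)\geq F_2(a)F_2(b)>0$.

By theorem~\ref{Thm:GUE} and lemma~\ref{Lemma:Rescale}, the continuous function $F^{(\delta)}$ is a limit of distribution functions. Its marginals equal $\exp(-\int_s^{s+\delta}r)$, which increases from $0$ to $1$ because $r(-\infty)=+\infty$ and $r(+\infty)=0$. The approximating laws are therefore tight, and $F^{(\delta)}$ is the distribution function of a law on $\Rr^2$. For i.i.d.\ vectors $Z_k$ with this law,
\begin{align*}
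\Pp\Big(\max_{k\geq0}\{Z_k-k\delta\un\}\leq s\Big)=\prod_{k\geq0}\frac{F(s+k\delta\un)}{F(s+(k+1)\delta\un)}=F(s).
\end{align*}

Now let $\nu_\delta$ be the law of $Z_0$ divided by $\delta$. We view it as a measure on the locally compact space $[-\infty,\infty]^2\setminus\{(-\infty,-\infty)\}$. By \eqref{Eq:Delta0}, as $\delta\to0$,
\begin{align*}
\nu_\delta(x>a\text{ or }y>b)\to\rho(a,b),\qquad\nu_\delta(x>a)=\nu_\delta(y>a)\to r(a).
\end{align*}
Every compact set lies in a set of the first kind, so a subsequence converges vaguely to a measure $\nu$. Since $\rho$ and $r$ are continuous, $\nu$ gives the masses $\rho(a,b)$ and $r(a)$ to these sets. This identifies the marginals and excludes mass at $+\infty$. Finally, Tonelli's theorem gives
\begin{align*}
-\log F(a,b)=\int_0^\infty\rho(a+z,b+z)\,dz=\int\max\{x-a,y-b,0\}\,\nu(dx,dy).
\end{align*}
\end{proof}

\subsection{Proof of theorem~\ref{Thm:Sharp}}

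We expand the determinant at distant times, as Widom \cite{Wi} did for two times. For $d=3$ and $I\subset\{1,2,3\}$, let $F_I$ be the marginal of $F$ with indices in $I$, and set
\begin{align*}
\Psi:=\sum_{I\neq\emptyset}(-1)^{3-|I|}\log F_I.
\end{align*}

\begin{lemma}[Distant times]\label{Lemma:Far}
\leavevmode
\begin{enumerate}
\item Let $(t_1,t_2,t_3)=(-L,0,L)$ and $s\in\Rr^3$. As $L\to\infty$, $F(s)\to\prod_iF_2(s_i)$ and
\begin{align*}
L^4\Psi(s)\to\psi(s):=r(s_1)r'(s_2)r(s_3)+\tfrac14r'(s_1)r(s_2)r(s_3)+\tfrac14r(s_1)r(s_2)r'(s_3).
\end{align*}
\item Fix $t_1,\dots,t_d$ and $s$ with $F(s)>0$. As $T\to\infty$,
\begin{align*}
\log\frac{\Pp(\Ae(t_i)\leq s_i\text{ for all }i,\ \Ae(T)\leq0)}{F(s)F_2(0)}=\frac{r(0)\rho(s)}{T^2}+o(T^{-2}).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The $L^2(s_i,\infty)$ norms of $\Ai(\cdot+z)$ and of its first two derivatives grow at most polynomially in $|z|$. Taylor's formula in \eqref{Eq:Kij} thus gives, in trace norm,
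\begin{align}\label{Eq:Expansion}
\Kb_{ij}=t_{ij}^{-1}\Ai\otimes\Ai+t_{ij}^{-2}(\Ai'\otimes\Ai+\Ai\otimes\Ai')+O(|t_{ij}|^{-3}).
\end{align}

(1) Set $\Ab_{ij}:=(I-\Kb_{ii})^{-1}\Kb_{ij}$ for $i\neq j$, and $\Ab_{ii}:=0$. For $L$ large,
\begin{align*}
\log F_I=\sum_{i\in I}\log F_2(s_i)-\sum_{n\geq2}\frac1n\sum_{i_1,\dots,i_n\in I}\tr(\Ab_{i_1i_2}\cdots\Ab_{i_ni_1}).
\end{align*}
This gives the first limit. Only the words containing all three indices survive in $\Psi$, and those of length at least $5$ contribute $O(L^{-5})$. Below, $\{i,j,l\}=\{1,2,3\}$, $r_i:=r(s_i)$ and $\omega_i:=\omega(s_i)$.

The words of length $3$ give $-\tr(\Ab_{12}\Ab_{23}\Ab_{31})-\tr(\Ab_{13}\Ab_{32}\Ab_{21})$. The terms of order $L^{-3}$ cancel, because $t_{ji}=-t_{ij}$. At order $L^{-4}$, the coefficient of $\omega_ir_jr_l$ is
\begin{align*}
-2\Big(\frac1{t_{ij}^2t_{jl}t_{li}}+\frac1{t_{ij}t_{jl}t_{li}^2}\Big)=\frac2{t_{ij}^2t_{il}^2}.
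\end{align*}
The words of length $4$ give
\begin{align*}
-\sum_i\tr(\Ab_{ij}\Ab_{ji}\Ab_{il}\Ab_{li})=-\sum_i\frac{r_i^2r_jr_l}{t_{ij}^2t_{il}^2}+O(L^{-5}).
\end{align*}
Adding the two contributions and using \eqref{Eq:rv} yields $\psi$.

(2) Split the operator into two blocks, one for $(t_1,\dots,t_d)$ and one for $T$, and use the same series. By \eqref{Eq:Expansion}, the off-diagonal blocks are $-T^{-1}\mathbf{Ai}\otimes\Ai$ and $T^{-1}\Ai\otimes\mathbf{Ai}$, up to $O(T^{-2})$. By \eqref{Eq:Rho}, the words of length $2$ give $T^{-2}r(0)\rho(s)+O(T^{-3})$. The longer words give $O(T^{-4})$.
\end{proof}

For a box $B=\prod_i(s_i,s_i']$, let $\Box_Bf$ be the alternating sum of $f$ over the vertices of $B$, with the sign $+$ at the top vertex. If $f$ is a distribution function, then $\Box_Bf\geq0$.

\begin{lemma}[A box with the wrong sign]\label{Lemma:Box}
Let $(t_1,t_2,t_3)=(-L,0,L)$ with $L$ large enough. There is a box $B=(s_1,\infty]\times(s_2,s_2']\times(s_3,\infty]$ such that $F>0$ at its vertices and $\Box_B\rho>0$.
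\end{lemma}

\begin{proof}
As $s\to-\infty$, one has $q(s)=\sqrt{-s/2}\,\big(1+\frac1{8s^3}+O(s^{-6})\big)$, see e.g.\ \cite{BBD}. Hence
\begin{align*}
q(s)^2+\frac s2=-\frac1{8s^2}+O(|s|^{-5}).
\end{align*}
A convex function that tends to $0$ at $-\infty$ is nonnegative, so $q^2$ is not convex. We can thus fix $s_2$ with $r'''(s_2)=-(q^2)''(s_2)>0$.

At $-\infty$ we have $r(s)\sim s^2/4$ and $r'(s)=s/2+o(1)$. By the mean value theorem, $r''$ is bounded along some sequence tending to $-\infty$. Along this sequence, $r'/r\to0$ and $r''/r\to0$. Letting $s_1=s_3$ run through it gives
\begin{align*}
\frac{D\partial_2\psi(s)}{r(s_1)r(s_3)}\longrightarrow r'''(s_2)>0.
\end{align*}
Fix $s$ with $D\partial_2\psi(s)>0$. For $\eta>0$ small enough, the function
\begin{align*}
z\mapsto\psi(s+z\un+(0,\eta,0))-\psi(s+z\un)
\end{align*}
is strictly larger at $z=\eta$ than at $z=0$.

Let $B_z:=z\un+(s_1,\infty]\times(s_2,s_2+\eta]\times(s_3,\infty]$. By the definition of $\Psi$,
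\begin{align*}
\Box_{B_z}\log F=\Psi(s+z\un+(0,\eta,0))-\Psi(s+z\un).
\end{align*}
By lemma~\ref{Lemma:Far}(1), for all large $L$ we have $F(s)>0$ and $\Box_{B_\eta}\log F>\Box_{B_0}\log F$. The derivative of $\Box_{B_z}\log F$ in $z$ is $\Box_{B_z}\rho$, which is therefore positive for some $z\in(0,\eta)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{Thm:Sharp}]
Take $L$ and $B$ from lemma~\ref{Lemma:Box}. By \eqref{Eq:Delta0},
\begin{align*}
\Box_BF^{(\delta)}=-\delta\,\Box_B\rho+o(\delta)<0
\end{align*}
for all small $\delta$. A representation as in (1) would force $\Pp(Z_0\leq s)=F^{(\delta)}(s)$ at the vertices of $B$, so (1) follows. Lemma~\ref{Lemma:Rescale} then gives (2).

Let $\widehat F$ be the distribution function at the four times. By lemma~\ref{Lemma:Far}(2),
\begin{align*}
\Box_{B\times(0,\infty]}\log\widehat F=-t_4^{-2}\,r(0)\,\Box_B\rho+o(t_4^{-2})<0
\end{align*}
for $t_4$ large. Since $m(\widehat F^{1/m}-1)\to\log\widehat F$, the function $\widehat F^{1/m}$ is not a distribution function for large $m$. This proves (3).
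\end{proof}

\section{Max-independence structure in the $GU\!E$ at two times}\label{Sec:GUE}

\subsection{Prerequisites}

Set $c:=e^{-|t_1-t_2|}\in(0,1)$ and, for $a,b\in\Rr$,
\begin{align*}
w(x,y):=e^{-x^2/2-y^2/2+cxy},\qquad\langle f,g\rangle:=\int_{-\infty}^a\int_{-\infty}^bf(x)g(y)w(x,y)\,dy\,dx.
\end{align*}
Write $\Delta(x):=\prod_{i<j}(x_j-x_i)$. By the Harish-Chandra-Itzykson-Zuber formula, the ordered spectra of $\Mb_k(t_1)/\sqrt{1-c^2}$ and $\Mb_k(t_2)/\sqrt{1-c^2}$ have a joint density proportional to $\Delta(x)\Delta(y)\det(w(x_i,y_j))$, see \cite{Me}. Andr\'eief's formula gives
\begin{align}\label{Eq:Tau}
\tau_k(a,b):=\int_{\substack{x_1<\dots<x_k<a\\ y_1<\dots<y_k<b}}\Delta(x)\Delta(y)\det(w(x_i,y_j))\,dx\,dy=\det\big(\langle x^i,y^j\rangle\big)_{0\leq i,j<k},
\end{align}
with $\tau_0:=1$. The integrand is positive because $e^{cxy}$ is a strictly totally positive kernel. With $h_k:=\tau_{k+1}/\tau_k$,
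\begin{align}\label{Eq:Product}
\Pp\Big(\frac{\lb_{1,N}(t_1)}{\sqrt{1-c^2}}\leq a,\ \frac{\lb_{1,N}(t_2)}{\sqrt{1-c^2}}\leq b\Big)=\prod_{k=0}^{N-1}\frac{h_k(a,b)}{h_k(\infty,\infty)}.
\end{align}
Our goal is to prove that $\partial_a\partial_bh_k>0$.

Since $\tau_k>0$ for all $k$, there are unique monic polynomials $\pi_k,\wt\pi_k$ of degree $k$ with $\langle\pi_j,\wt\pi_k\rangle=h_k\delta_{jk}$. Their coefficients are smooth in $(a,b)$. By Heine's formula, $\pi_k(z)$ is the mean of $\prod_i(z-x_i)$ under the normalised integrand of \eqref{Eq:Tau}. In particular
\begin{align*}
\pi_k(z)=z^k-S_kz^{k-1}+\cdots,\qquad\wt\pi_k(z)=z^k-\wt S_kz^{k-1}+\cdots,
\end{align*}
where $S_k$ and $\wt S_k$ are the means of $\sum_ix_i$ and $\sum_iy_i$. Define the boundary values
\begin{gather*}
p_k:=\pi_k(a),\qquad\phi_k:=\int_{-\infty}^b\wt\pi_k(y)w(a,y)\,dy,\\
\wt p_k:=\wt\pi_k(b),\qquad\wt\phi_k:=\int_{-\infty}^a\pi_k(x)w(x,b)\,dx,\\
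H_k:=\sum_{j<k}\frac{p_j\wt p_j}{h_j},\qquad P_k:=w(a,b)-\sum_{j<k}\frac{\phi_j\wt\phi_j}{h_j}.
\end{gather*}
Since $w$ is symmetric, every statement below has a \emph{mirror} version. It is obtained by exchanging $a$ with $b$ and each letter with its tilded partner. Quantities with no partner, such as $h_k$, $H_k$ and $P_k$, are unchanged.

\begin{lemma}[Positivity]\label{Lemma:Pos}
The numbers $p_k,\wt p_k,\phi_k,\wt\phi_k,P_k$ are positive for $k\geq0$, and $H_k>0$ for $k\geq1$.
\end{lemma}

\begin{proof}
Heine's formula settles $p_k$ and $\wt p_k$, hence $H_k$. For signed measures $\alpha_i,\beta_j$,
\begin{align*}
\det\Big(\iint w\,d\alpha_i\,d\beta_j\Big)=\int\det(w(x_i,y_j))\prod_i\alpha_i(dx_i)\beta_i(dy_i).
\end{align*}
Take for the $\alpha$'s the measures $x^idx$ on $(-\infty,a)$, $0\leq i<k$, followed by $\delta_a$. Take for the $\beta$'s the measures $y^jdy$ on $(-\infty,b)$, $0\leq j<k$, followed by either $y^kdy$ or $\delta_b$.

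Passing to the biorthogonal bases shows that the left side is $\tau_k\phi_k$ in the first case and $\tau_kP_k$ in the second. After antisymmetrisation, the right side is an integral over increasing configurations of two Vandermonde determinants times $\det(w(x_i,y_j))$, each atom being the last point of its configuration. It is therefore positive.
\end{proof}

\subsection{Differential identities}

Define $m_k:=p_k\phi_k/h_k$ and $C_k:=P_kH_k$ for $k\geq0$. For $k\geq1$, define
\begin{gather*}
R_k:=\frac{h_k}{h_{k-1}},\qquad U_k:=\frac{p_k\phi_{k-1}}{h_{k-1}},\qquad V_k:=\frac{p_{k-1}\phi_k}{h_{k-1}},\\
u_k:=\frac{p_{k-1}\wt p_{k-1}}{h_{k-1}H_k},\qquad Y_k:=\frac{p_{k-1}\wt p_kP_k}{\phi_k\wt\phi_{k-1}H_k}.
\end{gather*}
Let $\wt m_k,\wt U_k,\wt V_k,\wt Y_k$ be the mirror quantities, and set
\begin{align*}
\De:=-\frac{c\,\partial_a+\partial_b}{1-c^2},\qquad\wt\De:=-\frac{\partial_a+c\,\partial_b}{1-c^2}.
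\end{align*}

\begin{lemma}[Differential identities]\label{Lemma:Id}
For $k\geq0$,
\begin{align}\label{Eq:I1}
\partial_a\log h_k=m_k,\qquad\partial_a\partial_bh_k=p_k\wt p_kP_k-\phi_k\wt\phi_kH_k,\qquad\partial_a\partial_b\log\tau_k=C_k.
\end{align}
For $k\geq1$,
\begin{gather}
\partial_aS_k=U_k,\qquad\partial_a\wt S_k=V_k,\qquad\wt S_k=\De\log\tau_k,\qquad cU_k=V_k+C_k,\label{Eq:I2}\\
R_k=\frac{ck}{1-c^2}+\De S_k=\frac{ck}{1-c^2}+\wt\De\wt S_k,\label{Eq:I3}\\
\frac{\partial_a\partial_b\wt S_k}{V_k}=\frac{\wt m_{k-1}}{u_k}\,(Y_k-1).\label{Eq:I4}
\end{gather}
For $k\geq2$,
\begin{align}\label{Eq:I5}
\frac{V_{k+1}}{m_k}-\frac{V_{k-1}}{m_{k-1}}=\Big(\frac{cR_k}{V_k}+\frac c{1-c^2}\Big)(m_k-m_{k-1})+\frac{\wt m_k-\wt m_{k-1}}{1-c^2}-\frac{\wt m_{k-1}}{u_k}(Y_k-1).
\end{align}
\end{lemma}

\begin{proof}
The derivative of a monic polynomial with respect to a parameter has lower degree. Differentiating the biorthogonality relations in $b$ therefore gives $\partial_bh_k=\wt p_k\wt\phi_k$ and
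\begin{align}\label{Eq:Dpi}
\partial_b\pi_k=-\wt\phi_k\sum_{j<k}\frac{\wt p_j}{h_j}\pi_j,\qquad\partial_b\wt\pi_k=-\wt p_k\sum_{j<k}\frac{\wt\phi_j}{h_j}\wt\pi_j.
\end{align}
It follows that
\begin{align}\label{Eq:Dp}
\partial_bp_k=-\wt\phi_kH_k,\qquad\partial_b\phi_k=\wt p_kP_k.
\end{align}
Together with the mirror formula $\partial_ah_k=p_k\phi_k$, this gives the first two identities of \eqref{Eq:I1}. It also gives
\begin{align*}
\partial_bm_k&=\frac{p_k\wt p_kP_k-\phi_k\wt\phi_kH_k}{h_k}-m_k\wt m_k\\
&=\Big(P_k-\frac{\phi_k\wt\phi_k}{h_k}\Big)\Big(H_k+\frac{p_k\wt p_k}{h_k}\Big)-P_kH_k=C_{k+1}-C_k.
\end{align*}
The third identity follows by summation, since $C_0=0$.

The coefficients of degree $k-1$ in \eqref{Eq:Dpi} give $\partial_bS_k=\wt V_k$ and $\partial_b\wt S_k=\wt U_k$. Their mirrors are the first two identities of \eqref{Eq:I2}. Translating all the $y_i$, or all the $x_i$, in \eqref{Eq:Tau} gives
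\begin{align*}
\partial_b\log\tau_k=cS_k-\wt S_k,\qquad\partial_a\log\tau_k=c\wt S_k-S_k.
\end{align*}
Eliminating $S_k$ yields the third identity of \eqref{Eq:I2}. Applying $\partial_a$ to the first of these two equations yields the fourth.

Next, integrate $(c\partial_x+\partial_y)\big(\pi_k(x)\wt\pi_{k-1}(y)w(x,y)\big)$ over the quadrant $\{x<a,\,y<b\}$. Since $(c\partial_x+\partial_y)w=-(1-c^2)yw$, we get
\begin{align*}
c\,p_k\phi_{k-1}+\wt p_{k-1}\wt\phi_k=ck\,h_{k-1}-(1-c^2)h_k.
\end{align*}
The left side is $h_{k-1}(c\partial_a+\partial_b)S_k$. This proves the first equality of \eqref{Eq:I3}, and the second is its mirror.

By \eqref{Eq:Dp},
\begin{align*}
\partial_b\log V_k=\frac{\wt p_kP_k}{\phi_k}-\frac{\wt\phi_{k-1}H_{k-1}}{p_{k-1}}-\wt m_{k-1}=\frac{\wt p_kP_k}{\phi_k}-\frac{\wt\phi_{k-1}H_k}{p_{k-1}}.
\end{align*}
The last fraction equals $\wt m_{k-1}/u_k$, and the ratio of the two fractions is $Y_k$. This is \eqref{Eq:I4}.

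Finally, \eqref{Eq:I1}, \eqref{Eq:I2} and \eqref{Eq:I3} give
\begin{align*}
\De m_j&=V_{j+1}-V_j\quad(j\geq1),&
\De U_k&=\partial_aR_k=R_k(m_k-m_{k-1}),\\
\De V_k&=c\,\De U_k-\partial_a\partial_b\wt S_k,&
-\De\log R_k&=\frac{c(m_k-m_{k-1})+\wt m_k-\wt m_{k-1}}{1-c^2}.
\end{align*}
By definition $U_kV_k=m_km_{k-1}R_k$, so that $\De U_k/U_k=V_k/m_{k-1}-V_k/m_k$. Applying $\De\log$ to the same product identity, we obtain
\begin{align*}
\frac{V_{k+1}}{m_k}-\frac{V_{k-1}}{m_{k-1}}=\frac{\De V_k}{V_k}-\De\log R_k.
\end{align*}
Substituting the formulas above and \eqref{Eq:I4} gives \eqref{Eq:I5}.
\end{proof}

\subsection{A discrete maximum principle}

From now on $(a,b)$ is fixed. Set $\Pi_k:=p_k\wt p_k/(\phi_k\wt\phi_k)$ and, for $k\geq1$,
\begin{align*}
G_k:=\sqrt{Y_k\wt Y_k}=\sqrt{\Pi_k\Pi_{k-1}}\,\frac{P_k}{H_k},\qquad E_k:=\sqrt{\frac{\Pi_k}{\Pi_{k-1}}}.
\end{align*}
The last identity of \eqref{Eq:I2} and its mirror give
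\begin{align}\label{Eq:E}
E_k=\sqrt{\frac{U_k\wt U_k}{V_k\wt V_k}}=\frac1c\sqrt{\Big(1+\frac{C_k}{V_k}\Big)\Big(1+\frac{C_k}{\wt V_k}\Big)}>\frac1c,
\end{align}
and \eqref{Eq:I1} reads
\begin{align}\label{Eq:Goal}
\partial_a\partial_bh_k=\phi_k\wt\phi_kH_k\,(G_kE_k-1).
\end{align}
It is thus enough to prove that $G_k\geq1$. We first check this for $k=1$. We then show that if the sequence ever went below $1$, it would decrease geometrically from there on.

\begin{lemma}[Initial value]\label{Lemma:Init}
One has $G_1\geq1$.
\end{lemma}

\begin{proof}
By \eqref{Eq:I4} and symmetry, it suffices to show that $\partial_a\partial_bS_1\geq0$. Let $\Phi$ be the standard normal distribution function. Then $S_1=\Ee X$, where $X$ has the log-concave density $f(x)\propto e^{-(1-c^2)x^2/2}\Phi(b-cx)$ on $(-\infty,a]$. Hence
\begin{align*}
\partial_bS_1=\Cov(X,\gamma(X)),\qquad\gamma(x):=(\Phi'/\Phi)(b-cx).
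\end{align*}
The Gaussian hazard rate is increasing and convex \cite{Sa}, and so is $\gamma$. Set $\xi:=a-X$ and $\eta(z):=\gamma(a)-\gamma(a-z)$. Differentiating the covariance in $a$ gives
\begin{align*}
\partial_a\partial_bS_1=f(a)\big(2\,\Ee[\xi]\,\Ee[\eta(\xi)]-\Ee[\xi\eta(\xi)]\big).
\end{align*}
On $\Rr_+$, $\eta$ is concave and nonnegative with $\eta(0)=0$, so $\eta(z)/z$ is nonincreasing. Chebyshev's association inequality for the size-biased law of $\xi$ gives $\Ee[\xi\eta(\xi)]\,\Ee[\xi]\leq\Ee[\xi^2]\,\Ee[\eta(\xi)]$. We conclude with the inequality $\Ee[\xi^2]\leq2\,\Ee[\xi]^2$, which holds for every log-concave density on $\Rr_+$ \cite{KPB}.
\end{proof}

\begin{shaded}
\begin{lemma}[Maximum principle]\label{Lemma:Max}
Let $k\geq2$, and suppose that $G_k\leq1$ and $G_k\leq G_{k-1}$. Then
\begin{align*}
m_k\geq m_{k-1},\quad\wt m_k\geq\wt m_{k-1},\quad C_{k+1}\leq C_{k-1},\quad E_{k+1}\leq E_{k-1},\quad\frac{G_{k+1}}{G_k}\leq\frac{G_k}{G_{k-1}}.
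\end{align*}
\end{lemma}
\end{shaded}

\begin{proof}
We omit the index $k$ from $u_k$, $Y_k$, $\wt Y_k$, $G_k$ and $E_k$. Introduce the four positive relative increments
\begin{align*}
u=1-\frac{H_{k-1}}{H_k},\quad v:=\frac{P_{k-1}}{P_k}-1,\quad u_+:=\frac{H_{k+1}}{H_k}-1,\quad v_+:=1-\frac{P_{k+1}}{P_k}.
\end{align*}
The definitions alone give
\begin{gather}
uv=\frac{m_{k-1}\wt m_{k-1}}{C_k},\qquad\frac uv=\frac GE,\qquad u_+v_+=\frac{m_k\wt m_k}{C_k},\qquad\frac{u_+}{v_+}=GE,\label{Eq:uv}\\
\frac{G_k}{G_{k-1}}=E_{k-1}E\,\frac{1-u}{1+v},\qquad\frac{G_{k+1}}{G_k}=E_{k+1}E\,\frac{1-v_+}{1+u_+},\qquad\frac Y{\wt Y}=\frac{\wt m_k/\wt m_{k-1}}{m_k/m_{k-1}}.\label{Eq:Ratios}
\end{gather}

\emph{Step 1: $m_k\geq m_{k-1}$ and $\wt m_k\geq\wt m_{k-1}$.} Since $Y\wt Y\leq1$, we may assume in this step, by symmetry, that $Y\leq1$. Then $\partial_a\partial_b\wt S_k\leq0$ by \eqref{Eq:I4}. Moreover $\partial_a^2\wt S_k\leq0$ and $\partial_b^2\wt S_k\leq0$ by lemma~\ref{Lemma:Concave}. The second expression in \eqref{Eq:I3} now shows that $\partial_aR_k\geq0$ and $\partial_bR_k\geq0$. These derivatives are $R_k(m_k-m_{k-1})$ and $R_k(\wt m_k-\wt m_{k-1})$.

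\emph{Step 2: $V_{k+1}\geq V_{k-1}$ and $\wt V_{k+1}\geq\wt V_{k-1}$.} The hypotheses are symmetric, so it is enough to treat $V$. By \eqref{Eq:I5} and step 1, it suffices to prove that
\begin{align}\label{Eq:Step2}
u\Big(\frac{\wt m_k}{\wt m_{k-1}}-1\Big)\geq(1-c^2)(Y-1).
\end{align}
This is clear if $Y\leq1$. If $Y>1$, then step 1, \eqref{Eq:Ratios} and $G\leq1$ give
\begin{align*}
\frac{\wt m_k}{\wt m_{k-1}}-1\geq\frac Y{\wt Y}-1=\Big(\frac YG-1\Big)\Big(\frac YG+1\Big)\geq(Y-1)\Big(1+\frac1G\Big).
\end{align*}
The hypothesis $G_k\leq G_{k-1}$ reads $E_{k-1}(1-u)\leq1/E+u/G$. By \eqref{Eq:E}, it implies $1-u\leq c^2+cu/G$, hence $u(1+1/G)\geq1-c^2$. This proves \eqref{Eq:Step2}.

\emph{Step 3: $C_{k+1}\leq C_{k-1}$ and $E_{k+1}\leq E_{k-1}$.} Set
\begin{align*}
g:=\sqrt G\leq1,\quad\sigma:=\sqrt E>1,\quad\kappa:=\sigma-\sigma^{-1},\quad\theta:=\sqrt{uv},\quad\theta_+:=\sqrt{u_+v_+}.
\end{align*}
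By \eqref{Eq:uv} and step 1, $\theta_+\geq\theta$, and
\begin{align*}
u=\frac{\theta g}\sigma,\qquad v=\frac{\theta\sigma}g,\qquad u_+=\theta_+g\sigma,\qquad v_+=\frac{\theta_+}{g\sigma}.
\end{align*}
Since $E_{k-1}\geq1$, the hypothesis $G_k\leq G_{k-1}$ implies $E(1-u)\leq1+v$. This is
\begin{align}\label{Eq:Kappa}
\kappa\leq\theta(g+g^{-1}).
\end{align}
Let $\ell:=g\sigma-(g\sigma)^{-1}$. Then $\ell\leq g\kappa\leq2\theta$, so $z\mapsto1+\ell z-z^2$ is nonincreasing on $[\theta,\infty)$. Also $\ell\leq\sigma/g-g/\sigma$. Therefore
\begin{align*}
\frac{C_{k+1}}{C_k}=(1+u_+)(1-v_+)=1+\ell\theta_+-\theta_+^2\leq1+\ell\theta-\theta^2\leq(1-u)(1+v)=\frac{C_{k-1}}{C_k}.
\end{align*}
Together with step 2 and \eqref{Eq:E}, this gives $E_{k+1}\leq E_{k-1}$.

\emph{Step 4: the ratios.} By \eqref{Eq:Kappa},
\begin{align*}
(1-u)(1+\theta g\sigma)-(1+v)\Big(1-\frac\theta{g\sigma}\Big)=\theta(g^{-1}-g)\big(\theta(g+g^{-1})-\kappa\big)\geq0.
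\end{align*}
Using $\theta_+\geq\theta$, we deduce
\begin{align*}
\frac{1-v_+}{1+u_+}\leq\frac{1-\theta/(g\sigma)}{1+\theta g\sigma}\leq\frac{1-u}{1+v}.
\end{align*}
The last claim now follows from \eqref{Eq:Ratios} and $E_{k+1}\leq E_{k-1}$.
\end{proof}

\subsection{Proof of theorem~\ref{Thm:GUE}}

Suppose that $G_n<1$ for some $n$, and take the smallest such $n$. By lemma~\ref{Lemma:Init}, $n\geq2$, and $G_n/G_{n-1}<1$. By induction, lemma~\ref{Lemma:Max} applies at every $k\geq n$, with $G_k/G_{k-1}\leq G_n/G_{n-1}$. Hence $G_k\to0$, the sequences $(C_k)$ and $(E_k)$ are bounded, and $m_k\wt m_k\geq m_n\wt m_n>0$ for $k\geq n$. By \eqref{Eq:uv},
\begin{align*}
\Big(1-\frac{P_{k+1}}{P_k}\Big)^2=\frac{m_k\wt m_k}{C_kG_kE_k}\xrightarrow[k\to\infty]{}+\infty.
\end{align*}
This contradicts $0<P_{k+1}<P_k$. So $G_k\geq1$ for all $k\geq1$, and $\partial_a\partial_bh_k>0$ by \eqref{Eq:E} and \eqref{Eq:Goal}. For $k=0$ we have $\partial_a\partial_bh_0=w>0$.

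It remains to check the limits. By \eqref{Eq:I1}, $h_k$ increases in each variable. Taking $b=\infty$ in \eqref{Eq:Product} shows that $h_k(a,\infty)/h_k(\infty,\infty)$ is the ratio of the one-time distribution functions of sizes $k+1$ and $k$. This ratio of Hankel determinants is the normalised squared norm of a truncated Hermite polynomial, as in \cite[thm.~3.1]{BA}. Thus
\begin{align*}
\frac{h_k(a,\infty)}{h_k(\infty,\infty)}=\min_{\substack{\chi\text{ monic}\\ \deg\chi=k}}\int_{-\infty}^{a\sqrt{1-c^2}}\chi(x)^2\,\frac{e^{-x^2/2}}{k!\sqrt{2\pi}}\,dx\xrightarrow[a\to-\infty]{}0.
\end{align*}
The same holds in $b$. Hence $h_k/h_k(\infty,\infty)$ is the distribution function of a law on $\Rr^2$, with the positive density
\begin{align}\label{Eq:Density}
f_k(a,b)=\frac{p_k\wt p_kP_k-\phi_k\wt\phi_kH_k}{h_k(\infty,\infty)}.
\end{align}
Take independent vectors $W_k$ such that $W_k/\sqrt{1-c^2}$ has density $f_k$. Then \eqref{Eq:Product} is \eqref{EqMax:GUE}.\qed

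\subsection{Discussion}

\begin{remark}
Formula \eqref{Eq:TW2times} is a void probability. Let $(\zeta_i,z_i)_i$ be a Poisson process of intensity $\nu\otimes dz$ on $[-\infty,\infty)^2\times\Rr_+$. Then
\begin{align*}
(\Ae(t_1),\Ae(t_2))\eqlaw\max_i\{\zeta_i-z_i\un\}.
\end{align*}
We have not shown that $\nu$ gives no mass to the points with a coordinate equal to $-\infty$.
\end{remark}

In particular, the two-time marginals of $\Ae$ are max-infinitely divisible, while some four-time marginals are not. For this weaker property, one dimension is left open by our results.

\begin{question}
Are all three-time marginals of $\Ae$ max-infinitely divisible?
\end{question}

\appendix
\renewcommand{\appendixname}{Annex}
\section{Concavity of the conditional trace}\label{Annex}

\begin{shaded}
\begin{lemma}[Concavity]\label{Lemma:Concave}
For every $k\geq1$, $S_k$ and $\wt S_k$ are concave functions of $(a,b)\in\Rr^2$.
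\end{lemma}
\end{shaded}

\begin{proof}
By symmetry it is enough to treat $S_k$. By the mirror of \eqref{Eq:I2}, $S_k=\wt\De\log\tau_k$. Write $s=(s_1,s_2)$ for $(a,b)$, and say that a positive function $\Xi$ has property $(*)$ if
\begin{align*}
s\mapsto\log\Xi(s+z(1,c))-\log\Xi(s)\quad\text{is convex for every }z>0.
\end{align*}
For $\Xi$ of class $C^1$, this is equivalent to the concavity of $\wt\De\log\Xi$. Property $(*)$ is preserved by multiplication by positive constants and by positive pointwise limits. We establish it for an approximation of $\tau_k$.

\emph{Step 1: a penalised model.} Let $X_1,\dots,X_k$ be independent Brownian bridges from $0$ to $0$ on $[0,T]$, where
\begin{align*}
T_1:=\frac1{1-c},\qquad T_2:=T_1+\frac1c,\qquad T:=T_2+\frac1{1-c}.
\end{align*}
The density of $(X_i(T_1),X_i(T_2))$ is proportional to $w$. Their covariance $\Gamma$ therefore satisfies $\Gamma(T_1,T_1)=1/(1-c^2)$ and $\Gamma(T_1,T_2)=c/(1-c^2)$.

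Fix $\varepsilon,\alpha>0$ and a finite set $\Te\subset(0,T)$ containing $T_1$ and $T_2$. The inverse $Q$ of $(\Gamma(t,t'))_{t,t'\in\Te}$ is tridiagonal, with nonpositive off-diagonal entries. With $x_i:=X_i+(i-1)\varepsilon$, set
\begin{align*}
\Ue_s:=\frac\alpha2\sum_{t\in\Te}\sum_{i<k}\big(x_i(t)-x_{i+1}(t)\big)_+^2+\frac\alpha2\sum_{j=1}^2\big(x_k(T_j)-s_j\big)_+^2,\qquad\Xi(s):=\Ee\,e^{-\Ue_s}.
\end{align*}
Let $\mu_s$ be the law of $(X_i(t))_{i\leq k,\,t\in\Te}$ tilted by $e^{-\Ue_s}/\Xi(s)$. Its potential is strongly convex and has a Lipschitz gradient. Hence the Langevin diffusion
\begin{align*}
dX_i=-(QX_i+\nabla_{X_i}\Ue_s)\,d\vartheta+\sqrt2\,dB_i,
\end{align*}
started at $0$, converges to $\mu_s$ together with its mean as $\vartheta\to\infty$.

\emph{Step 2: the dynamics preserves concavity.} Use the coordinates $\Sigma_i:=X_1+\dots+X_i$, with $\Sigma_0:=0$. The interaction forces telescope, so the drift of $\Sigma_i(t)$ is
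\begin{align*}
&-(Q\Sigma_i)(t)-\alpha\big(2\Sigma_i(t)-\Sigma_{i-1}(t)-\Sigma_{i+1}(t)-\varepsilon\big)_+&&\text{if }i<k,\\
&-(Q\Sigma_k)(t)-\alpha\sum_{j:\,T_j=t}\big(\Sigma_k(t)-\Sigma_{k-1}(t)+(k-1)\varepsilon-s_j\big)_+&&\text{if }i=k.
\end{align*}
Each of these functions is Lipschitz and jointly concave in $(\Sigma,s)$. It is also nondecreasing in every coordinate of $\Sigma$ other than $\Sigma_i(t)$.

For a small enough step size and a fixed noise, one step of the Euler scheme is therefore jointly concave in $(\Sigma,s)$ and nondecreasing in all coordinates of $\Sigma$. By induction, every coordinate of every iterate is concave in $s$. Take expectations, let the step size tend to $0$, and then let $\vartheta\to\infty$. We find that $s\mapsto\mu_s[\Sigma_k(T_1)]$ is concave.

The drift of $\Sigma_k$ has mean zero under $\mu_s$, and $\partial_{s_j}\log\Xi=\alpha\,\mu_s[(x_k(T_j)-s_j)_+]$. Multiplying by $Q^{-1}$ gives
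\begin{align*}
\mu_s[\Sigma_k(T_1)]=-\sum_{j=1}^2\Gamma(T_1,T_j)\,\partial_{s_j}\log\Xi=\wt\De\log\Xi.
\end{align*}
So $\Xi$ has property $(*)$.

\emph{Step 3: limits.} Let $\alpha\to\infty$, and then let $\Te$ increase to a dense set. Property $(*)$ passes to the positive function
\begin{align*}
s\mapsto\Pp\big(x_1\leq\dots\leq x_k\text{ on }[0,T],\ x_k(T_1)\leq s_1,\ x_k(T_2)\leq s_2\big).
\end{align*}
The minimum of the Brownian bridge $x_{i+1}-x_i$ has no atom, so the ordering may be taken strict. By the Karlin-McGregor formula \cite{KM}, this probability equals, up to a factor independent of $s$,
\begin{align*}
\int_{\substack{x_1<\dots<x_k<s_1\\ y_1<\dots<y_k<s_2}}\Delta\big(e^{(1-c)\varepsilon x}\big)\,\Delta\big(e^{(1-c)\varepsilon y}\big)\det(w(x_i,y_j))\,dx\,dy.
\end{align*}
Divide by $((1-c)\varepsilon)^{k(k-1)}$ and let $\varepsilon\to0$. By dominated convergence the limit is $\tau_k(s)$, which therefore has property $(*)$.
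\end{proof}

\end{document}
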